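# The Least Change-of-Variance Sensitivity of Monotone M-Estimators in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The change-of-variance curve is derived for regression M-estimators with a bounded, odd, monotone score when $p/n\to\gamma\in(0,1)$. The design is Gaussian, the errors are normal with known scale, and the errors alone are contaminated, symmetrically. For every $\gamma$ the least change-of-variance sensitivity is found explicitly, and only least absolute deviations attains it. It exceeds the classical bound 2 by a factor of at least $1/(1-\gamma)$. For each $\gamma$, all but finitely many Huber estimators can be improved in variance and sensitivity at once.

## 1. Introduction and Definitions

Rousseeuw (1981) used Hampel's change-of-variance curve (CVC) to measure how the asymptotic variance of a location M-estimator reacts to a small amount of contamination. He proved that at the normal model, for every bound $k>2$ on the supremum $\kappa^*$ of this curve, the variance is minimized by a Huber estimator. The least value of $\kappa^*$ is 2, attained by the median (Rousseeuw, 1982). Ronchetti and Rousseeuw (1985) extended the theory to regression with a fixed number $p$ of parameters.

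When $p$ is proportional to the sample size, the asymptotic variance is determined by a pair of nonlinear equations (El Karoui et al., 2013; Donoho and Montanari, 2016). Bean et al. (2013) minimized it at a given log-concave error density. The work closest to ours is that of Donoho and Montanari (2015), who found the minimax variance under gross errors within Huber's family.

We ask how much of Rousseeuw's theory remains valid in this regime. Sect. 2 gives the CVC. In Sect. 3 we find the sharp lower bound that replaces 2. For monotone scores the classical bound amounts to $E\psi^2\le\sup\psi^2$. The new one is harder, because contamination now also changes the effective score and the effective noise level. Sect. 4 shows that the optimality of Huber's family fails at every positive ratio $p/n$.

Let $y_i=x_i^{T}\theta+e_i$ for $i=1,\dots,n$, where the $x_i\sim N(0,I_p)$ and $e_i\sim F$ are independent and $p/n\to\gamma\in(0,1)$. Write $\Phi$ and $\phi$ for the standard normal distribution and density, and $U,Z$ for standard normal variables. We take
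$$F=\Phi_{\varepsilon,x}=(1-\varepsilon)\Phi+\tfrac\varepsilon2(\delta_x+\delta_{-x}),\qquad 0\le\varepsilon<\gamma .$$

Let $\Psi$ be the class of odd, nondecreasing, bounded mappings $\psi$ that are positive on $(0,\infty)$. Jumps are allowed. With $\rho(x)=\int_0^x\psi$, the M-estimator $\hat\theta$ minimizes $\sum\rho(y_i-x_i^T\theta)$. Least absolute deviations corresponds to $\psi=\operatorname{sign}$, and the Huber estimators to $\psi_b(x)=\min(b,\max(x,-b))$.

For $r>0$ the *effective score* is
$$g_r(w)=w-\arg\min_v\{r\rho(v)+(w-v)^2/2\}.$$
We use the following known result. With $e\sim F$ independent of $Z$, the equations
$$Eg_r'(e+\tau Z)=\gamma,\qquad Eg_r^2(e+\tau Z)=\gamma\tau^2 \tag{1.1}$$
have exactly one solution $(\tau,r)\in(0,\infty)^2$, and $\|\hat\theta-\theta\|^2\to\tau^2$ in probability. See Thrampoulidis et al. (2018) and Bellec and Koriyama (2023, Theorem 2.1). The latter's condition $1/\gamma<\delta_{\rm perfect}$ holds because the atoms of $F$ have total mass $\varepsilon$, which gives $\delta_{\rm perfect}\ge1/\varepsilon$. The asymptotic variance per coordinate is thus $V(\psi,F)=\tau^2/\gamma$.

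**Definition.** Following Rousseeuw (1981), the CVC and the change-of-variance sensitivity are
$$\Xi(\psi,x)=\frac{\partial}{\partial\varepsilon}\big[\log V(\psi,\Phi_{\varepsilon,x})\big]_{\varepsilon=0},\qquad \kappa^*(\psi)=\sup_x\Xi(\psi,x).$$

## 2. The Change-of-Variance Curve

Let $(\tau,r)$ solve (1.1) at $F=\Phi$. Put $\sigma^2=1+\tau^2$ and $f(x)=g_r(\sigma x)/\sigma$. Then
$$f\text{ is odd, bounded, Lipschitz and positive on }(0,\infty),\quad 0\le f'\le1,\quad Ef'(U)=\gamma. \tag{2.1}$$
We omit the argument $U$ in expectations. Note that $EUf=\gamma$. With $A_f=Ef^2$, (1.1) gives
$$\sigma^2=\frac{\gamma}{\gamma-A_f},\qquad V(\psi,\Phi)=\frac{A_f}{\gamma(\gamma-A_f)}. \tag{2.2}$$
The Hermite expansion of $f-\gamma U$ starts at degree 3, so $0\le A_f-\gamma^2\le\frac13\operatorname{Var}f'\le\frac13\gamma(1-\gamma)$. Hence
$$\tfrac23\gamma(1-\gamma)\le\gamma-A_f\le\gamma(1-\gamma). \tag{2.3}$$
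Conversely, every $f$ satisfying (2.1) comes from some $\psi\in\Psi$. Define $\sigma$ by (2.2), and take $r=1$ and the $\psi$ whose completed graph is $\{(\sigma x-\sigma f(x),\sigma f(x)):x\in\mathbb R\}$.

Put $c=\sup f$, $d(x)=x-f(x)$ and $\langle h\rangle=E[h\,(1-f')]$. Define
$$P_f=\langle f^2\rangle,\qquad H_f=\langle fd\rangle,\qquad Y_f=\langle1-d^2\rangle,\qquad \nu_f=\frac{P_f}{P_f+H_f},$$
$$N_f=\nu_fY_f+(1-\nu_f)H_f,\qquad M_f=c^2-A_f+2\gamma\nu_f .$$
From $\langle1\rangle=EUd$ and $Efd=\gamma-A_f$ we obtain
$$Y_f=\gamma-A_f+E[d^2f'],\qquad H_f=\gamma-A_f-E[fdf']. \tag{2.4}$$
The numbers $P_f,H_f,Y_f$ are positive, so $0<\nu_f<1$ and $N_f>0$.

**Lemma 1.** *For all $\psi\in\Psi$,*
$$\Xi(\psi,x)=\frac{\gamma}{A_fN_f}\Big\{E\,(f^2-2\nu_ff')\Big(\frac{x+\tau Z}{\sigma}\Big)-A_f+2\gamma\nu_f\Big\},\qquad \kappa^*(\psi)=\frac{\gamma M_f}{A_fN_f}.$$

*Proof.* Let $h$ be the density of $e+\tau Z$. The expectations in (1.1) equal
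$$1-2\int_0^\infty h(v+r\psi(v))\,dv\quad\text{and}\quad E(e+\tau Z)^2-4\int_0^\infty\!\!\int_{v+r\psi(v)}^\infty(w-v)h(w)\,dw\,dv .$$
They are therefore continuously differentiable in $(\varepsilon,\tau,r)$. Put
$$Q_f=\langle Uf\rangle=P_f+H_f,\qquad R_f=\langle U^2-1\rangle=P_f+2H_f-Y_f,$$
so that $N_f=Q_f-\nu_fR_f$. At $\varepsilon=0$ the two expectations have derivatives $Q_f$ and $2\sigma^2P_f$ with respect to $\log r$. Their derivatives with respect to $\tau^2$ are $-R_f/(2\sigma^2)$ and $\gamma-Q_f$.

The Jacobian of (1.1) is thus $-Q_fN_f\ne0$, and the implicit function theorem applies. Let $v_1,v_2$ be the $\varepsilon$-derivatives of $\log r$ and $\tau^2$, and put $Z_x=(x+\tau Z)/\sigma$. Then
$$Q_fv_1-\frac{R_fv_2}{2\sigma^2}+Ef'(Z_x)-\gamma=0,\qquad 2\sigma^2P_fv_1-Q_fv_2+\sigma^2\big(Ef^2(Z_x)-A_f\big)=0 .$$
Eliminating $v_1$ and using $\sigma^2/\tau^2=\gamma/A_f$ gives the formula for $\Xi=v_2/\tau^2$. Finally $E(f^2-2\nu_ff')(Z_x)\le c^2$, with equality in the limit $x\to\infty$. ∎

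## 3. The Most V-robust Estimator

Put $B(x)=2\Phi(x)-1$, and let $m=(1-\Phi)/\phi$ be Mills' ratio. On $(0,\infty)$, $m$ decreases, $m'=xm-1$, and $xm(x)$ increases from 0 to 1. By Birnbaum (1942) and Sampford (1953),
$$\frac{2}{x+\sqrt{x^2+4}}<m(x)<\frac4{3x+\sqrt{x^2+8}}. \tag{3.1}$$

Define $u$ by $B(u)=\gamma$, and put
$$\nu=um(u),\quad\omega=1-\nu,\quad s=\omega/\nu,\quad z=su^2,\quad Q=2u\phi(u),\quad q=Q/\gamma .$$
For $\psi=\operatorname{sign}$ we have $f=\psi_u$. Omitting the subscript $f$ in this case, we find $P=\nu Q=(1-\gamma)u^2$ and
$$H=Y=N=\omega Q=(1-\gamma)z,\qquad A=\gamma-N,\qquad M=u^2-A+2\gamma\nu .$$
With $K=M/A$, the sensitivity of least absolute deviations is
$$\kappa_0(\gamma)=\frac{\gamma K}{N}=\frac{\gamma\,(u^2-A+2\gamma\nu)}{A(\gamma-A)},\qquad A=E\min(U^2,u^2). \tag{3.2}$$

**Lemma 2.** *These constants satisfy:*

(a) $2\gamma/3\le z\le\min(\gamma,\nu)$, $\ \omega u^2\le\nu^2$, *and* $\omega u^2\le\nu\gamma\le A\le u^2$;

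(b) $q\ge1-u^2/3$ *and* $1/q\ge1+u^2/3+u^4/15$;

(c) $M\le u^2+\nu\gamma\le u^2+A$, $\ \nu M\le u^2$, *and* $2\le K\le2+u^2$;

(d) $1-e^{-u^2/2}\le A$.

*Proof.* (a) By (2.3), $2\gamma/3\le z\le\gamma$. By (3.1), $\nu/(2-\nu)\le z\le\nu$. Now use $\omega u^2=\nu z$ and $A=\gamma(\nu+\omega(1-q))$.

(b) We have $1-q=E(U^2\mid|U|<u)\le u^2/3$. Also $1/q=W(u^2)$, where
$$W(v)=\int_0^1e^{v(1-x^2)/2}dx=1+v/3+v^2/15+\cdots .$$

(c) The first claim follows from (a). Since $z\ge\nu/(2-\nu)\ge2\nu-1$,
$$M=u^2+\gamma(2\nu-1)+(1-\gamma)z\le u^2+z=u^2/\nu .$$
For the bounds on $K$, insert $u^2/(3+u^2)\le1-q\le u^2/3$ into
$$K-2=\frac{u^2-(1+2\omega)(1-q)}{\nu+\omega(1-q)} .$$

(d) As a function of $u$, $A-1+e^{-u^2/2}$ vanishes at $0$ and $\infty$. Its derivative $u\phi(u)(4m(u)-\sqrt{2\pi})$ is first positive and then negative. ∎

We now compare an arbitrary $f$ satisfying (2.1) with $\psi_u$. For $0<y<c$ let $X(y)=\inf\{x:f(x)\ge y\}$. Then $X(y)-y$ is nonnegative and nondecreasing, and
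$$E[h(|U|)f']=2\int_0^ch(X)\phi(X)\,dy,\qquad A_f=4\int_0^cy\,m(X)\phi(X)\,dy. \tag{3.3}$$
Taking $h=1$ shows that $c\ge u$, with equality only for $f=\psi_u$. Put
$$t=c/u-1,\qquad\Delta=c^2-u^2=u^2(2t+t^2),\qquad\alpha=A-A_f,\qquad\eta=(Y_f/N-1)_+ .$$
Thus $\gamma-A_f=N+\alpha$. We shall use the inequality $1-e^{-y}\le2y/(2+y)$ for $y\ge0$.

**Lemma 3.** *Every $f$ satisfying (2.1) obeys:*

(a) $\eta\le2s(1-e^{-t/s})$ *and* $\alpha\le2Nt$;

(b) $Y_f\le N+\alpha+(2/e)\gamma(1+t)$;

(c) $H_f\le N+\alpha-\alpha_+/(2\omega)$;

(d) $\nu Y_f+\omega H_f\le N\big(1+\alpha/(2Q)+5\nu t/4\big)$;

(e) $P_f\ge P-\alpha-\frac q2(1-A/u^2)\Delta$.

*Proof.* (a) Let $T(x)=E(|U|-x)_+^2$ and $L(x)=E(|U|-x)_+$. Since $x\le d(x)+c$,
$$\langle d^2\rangle\ge2\int_0^\infty d^2\,\phi(d+c)\,d'\,dx=T(c),$$
with equality for $f=\psi_u$. Hence $Y_f-N\le T(u)-T(c)=2\int_u^cL$. The function $L$ is log-concave on $(0,\infty)$, with $L(u)=N/u$ and $L'(u)/L(u)=-1/(us)$. Bounding $\log L$ by its tangent at $u$ gives the first claim. The second follows from $N+\alpha\le Y_f$.

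(b) Use (2.4), (3.3), the bound $v^2\phi(y+v)\le(2/e)\phi(y)$ for $v,y\ge0$, and $B(c)\le\gamma(1+t)$.

(c) For $v,y\ge0$ write $x=y+v$ and put
$$\ell(y,v)=\phi(x)[\nu-\omega yv-ym(x)].$$
Then $\partial_v\ell=\phi(x)v(\omega xy-\nu)$, and $\ell\to0$ as $v\to\infty$. So $\ell(y,v)\le\ell(y,0)_+$. Moreover $\ell(y,0)$ has the sign of $u-y$. By (3.3),
$$2\nu\gamma-2\omega E[fdf']-A_f=4\int_0^c\ell(y,X-y)\,dy\le4\int_0^u\ell(y,0)\,dy=2\nu\gamma-A .$$
Since also $E[fdf']\ge0$, we get $E[fdf']\ge\alpha_+/(2\omega)$. Now apply (2.4).

(d) This time put
$$\ell(y,v)=\phi(x)\big[2\nu+\omega\nu/4+v(\nu v-\omega y)-(1+\nu)ym(x)\big].$$
Then $\partial_v\ell=-x\phi(x)[\omega\nu/4+v(\nu v-\omega y)]$. This is nonpositive for $y\le u$, because $\omega u^2\le\nu^2$. For fixed $v$, both factors of $\ell$ decrease in $y$. So for $y\ge u$,
$$\ell(y,v)\le\ell(u,v)_+\le\ell(u,0)=\tfrac54\nu\omega\phi(u).$$
Integrating as in (c) gives
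$$E[d(\nu d-\omega f)f']+(1+\nu)\alpha/2\le\tfrac54\nu Nt,$$
which by (2.4) is the claim.

(e) The ratio $\phi(X(y))/\phi(y)$ is nonincreasing. Chebyshev's integral inequality gives
$$E[f^2f']\le\gamma E(U^2\mid|U|<c)=\gamma\big(1-1/W(c^2)\big).$$
Since $W''\le W'/2$ and $W\le3W'$, we have $WW''\le2W'^2$, so $1/W$ is convex. Its tangent at $u^2$ yields
$$E[f^2f']\le\gamma(1-q)+\tfrac q2(1-A/u^2)\Delta .$$
Finally, $P_f=A_f-E[f^2f']$ and $P=A-\gamma(1-q)$. ∎

The next lemma controls estimators that are less efficient than least absolute deviations.

**Lemma 4.** *If $\alpha<0$, then*
$$|\alpha|\le N/3,\qquad|\alpha|\le0.6\,At,\qquad|\alpha|\le\frac{0.3\,u^2t}{1+u^2/4}.$$

*Proof.* The first bound follows from (2.3). By Lemma 2(d), the other two follow from
$$-\alpha\le0.6\,(1-e^{-u^2/2})\,t. \tag{3.4}$$

We first note that $2m(w)-1/w\le3/8$ for $w>0$. Indeed, Cauchy–Schwarz gives $\sqrt{w^2+8}\ge(4w+22.8)/9$, so $m(w)\le36/(31w+22.8)$ by (3.1). It remains to check $93w^2-259.6w+182.4\ge0$, and this quadratic has negative discriminant.

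Let $J(x,a)=\int_x^{x'}m\,dB$, where $B(x')-B(x)=a$. Then
$$\partial_xJ=-2\phi(x)\int_x^{x'}(1-wm(w))\,dw .$$
Because $\phi(x)/x$ decreases,
$$\partial_x\frac{J(x,a)}{\phi(x)}\le\frac{x}{\phi(x)}\int_x^{x'}\Big(2m(w)-\frac1w\Big)dB(w)\le\frac{3a}8\Big(\frac1\phi\Big)'(x). \tag{3.5}$$

Use $v=2\int_0^y\phi(X)\in(0,\gamma)$ as a new variable, and write $\xi(v)=X(y)$ and $\xi_0=B^{-1}$. The difference $B(\xi(v))-v=\int_0^{\xi(v)}(1-f')\,dB$ is nonnegative and nondecreasing. Since $m$ decreases and $0\le f'\le1$,
$$A_f=2\int_0^c\!\int_{X(y)}^\infty mf'\,dB\,dy\le\int_0^\gamma\frac{J(\xi,\gamma-v)}{\phi(\xi)}\,dv .$$
For $f=\psi_u$ we have $\xi=\xi_0$, and equality holds. Integrate (3.5) from $\xi_0$ to $\xi$ and substitute $v=B(w)$. This gives
$$-\alpha\le\frac34\int_0^u(\gamma-B(w))\,j(w)\,dw,\qquad j(w)=\frac{\phi(w)}{\phi(\xi(B(w)))}-1 .$$
Here $\int_0^uj=c-u=ut$. The function $j$ is nondecreasing, because $(B^{-1})^2$ is increasing and convex and $B(\xi(v))-v$ is nonnegative and nondecreasing. By Chebyshev's inequality,
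$$-\alpha\le\tfrac34t\int_0^u(\gamma-B)=\tfrac32t\,(\phi(0)-\phi(u)).$$
As $\frac32\phi(0)<0.6$, this proves (3.4). ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ and every $\psi\in\Psi$ we have $\kappa^*(\psi)\ge\kappa_0(\gamma)$. Equality holds if and only if $\psi$ is a positive multiple of* $\operatorname{sign}$.

*Proof.* If $t=0$, then $f=\psi_u$ and $\psi$ is a multiple of sign. Let $t>0$, and consider the affine functions
$$\Gamma(\lambda)=c^2-A_f+2\gamma\lambda-\frac{KA_f}{N}\big(\lambda Y_f+(1-\lambda)H_f\big),$$
$$\Lambda(\lambda)=\Gamma(\lambda)+\frac2q\big((1-\lambda)P_f-\lambda H_f\big).$$
By Lemma 1 we must prove $\Gamma(\nu_f)>0$. Since $\Lambda(\nu_f)=\Gamma(\nu_f)$, we may use $\Lambda$ when $0<\nu_f\le\nu$ and $\Gamma$ when $\nu\le\nu_f<1$. It therefore suffices to show
$$\Lambda(0)\ge0,\qquad\Lambda(\nu)>0,\qquad\Gamma(\nu)>0,\qquad\Gamma(1)\ge0 .$$
We use Lemma 2 and the identity $KA_f=M-K\alpha$ throughout.

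**1. The point $\lambda=0$.** Lemma 3(c) and (e) give
$$\Lambda(0)\ge2At+\alpha\Big(1+K-\frac2q\Big)-\frac{KA_f}N\Big(\alpha-\frac{\alpha_+}{2\omega}\Big).$$

If $\alpha<0$, then $2At\ge|\alpha|$ and $A_f\ge A$. Hence $\Lambda(0)\ge|\alpha|(2-K+M/N)$. This is nonnegative, because $M/N\ge2A/(\omega Q)\ge u^2\ge K-2$.

If $\alpha\ge0$, then $2t\ge\alpha/N$ and $A_f\le A$. Hence
$$\Lambda(0)\ge\frac\alpha N\Big[NK-(2\omega-1)\gamma-\frac{(2\omega-1)_+M}{2\omega}\Big].$$
The bracket is positive for $\omega\le1/2$. For $\omega>1/2$ we have $u^2<1/2$, so $q\ge2/3$. After division by $K\gamma/2$ the bracket is at least
$$2\omega q-(2\omega-1)(1-q+1/\omega).$$
This increases with $q$, and at $q=2/3$ it equals $(1-\omega)(3-2\omega)/(3\omega)\ge0$.

**2. The point $\lambda=\nu$.** Put $C=1+K-M/(2Q)$. Apply Lemma 3(c)–(e) and drop the nonnegative term $K\alpha^2/(2Q)$. This gives
$$\Gamma(\nu)\ge\Delta-\tfrac54\nu Mt(1-\alpha/A)+C\alpha, \tag{3.6}$$
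$$\Lambda(\nu)\ge\Gamma(\nu)-2\alpha/q+\gamma\nu\alpha_+/N-\omega(1-A/u^2)\Delta. \tag{3.7}$$
Note that $\omega(1-A/u^2)\le\omega\nu\le1/4$.

*Suppose $\alpha\ge0$.* Insert (3.6) into (3.7). In both bounds, replace $1-\alpha/A$ by 1 and $\Delta$ by $2u^2t$. The resulting lower bounds are affine in $\alpha\in[0,2Nt]$. At $\alpha=0$ both are at least $u^2t/4$. At $\alpha=2Nt$ they are at least $tG_1$ and $tG_2$, where
$$G_1=2u^2-(1+\nu/4)M+6N,$$
$$G_2=G_1-2\omega(u^2-A)-4\gamma\omega+2\gamma\nu\ \ge\ \tfrac14(7\nu-4)(u^2+A)+(2+4\nu)N .$$
If $\nu\ge4/7$, both are positive, since $M\le u^2/\nu$. If $\nu<4/7$, then $u<1$, so $1-\gamma>0.3$ and $N>0.3\,\omega u^2/\nu$. Then $G_1\ge6N-\nu u^2/2>0$ and $G_2\ge(2+4\nu)N-2\omega u^2>0$.

*Suppose $\alpha<0$.* Put $\zeta=\frac54\min(1,2\nu)$, so that $\frac54\nu M\le\zeta u^2$. By (3.6) and $|\alpha|\le0.6At$,
$$\Gamma(\nu)\ge u^2\big[(2-\zeta)t+t^2/4\big]-C|\alpha| .$$
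Since $A/Q=1/q-\omega\ge\nu+u^2/3$,
$$C\le1+K(1-\nu/2)-Ku^2/6\le3-\nu+(2/3-\nu/2)u^2 .$$
It follows that $C\le(3-\nu)(1+u^2/4)$ and $C-2/q\le\omega$. By Lemma 4,
$$C|\alpha|\le0.3(3-\nu)u^2t\le(2-\zeta)u^2t,$$
so $\Gamma(\nu)\ge u^2t^2/4>0$. Likewise (3.7) gives
$$\Lambda(\nu)\ge u^2t\,(3/2-\zeta-0.3\,\omega)\ge0.1\,u^2t>0 .$$

**3. The point $\lambda=1$.** From $Y_f\le N(1+\eta)$ and $M\le u^2+\nu\gamma$ we get
$$\Gamma(1)\ge\nu\gamma(2s-\eta)+u^2(2t-\eta+t^2)+\alpha(1+K+K\eta). \tag{3.8}$$
Lemma 3(a) gives $\eta\le\min(2s,2t)$, which settles the case $\alpha\ge0$. Let $\alpha<0$ and put $y=t/s$. Then $\eta\le4sy/(2+y)$.

*Suppose $s\le1$.* Then $z/(\gamma\omega)\ge4/3$. Lemma 2(b) and (c) give $q(1+K)\le3$ and $qK\le9/4$. Using $|\alpha|\le N/3=\gamma\omega q/3$ in (3.8), we find
$$\frac{(2+y)\Gamma(1)}{\gamma\omega}\ge2-3(1+s)y+\tfrac83(1+s)y^2 .$$
This is positive, because $9(1+s)<64/3$.

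*Suppose $s>1$.* Then $u^2<1/2$. The last bound of Lemma 4 gives $|\alpha|(1+K+K\eta)\le u^2t(1+2\eta/3)$. Since $\nu\gamma\ge\omega u^2$, (3.8) yields
$$\Gamma(1)/u^2\ge2\omega s+t+t^2-\eta(1+\omega+2t/3). \tag{3.9}$$

If $s\ge4$, then $\omega\ge4/5$ and $u^2\le1/20$, so $N=\omega q\gamma>2\gamma/e$. Lemma 3(b) gives $\eta\le1+t$. The right side of (3.9) is then at least $4.4-5t/3+t^2/3>0$.

If $1<s<4$, insert $\eta\le4sy/(2+y)$ into (3.9) and multiply by $(2+y)/s$. The result is
$$(2-y)(2\omega-y)+sy^2(y-2/3).$$
This is positive for $y\ge2$. For $y\le2$, use $\omega\ge1/2$ and $y^2(y-2/3)\ge-32/729$ to bound it below by
$$(1-y)^2(2+y)+\frac{y^2}3-\frac{32}{243}\ \ge\ \frac27-\frac{32}{243}>0 .$$
All four inequalities are proved. ∎

**Corollary.** *Every $\psi\in\Psi$ has $\kappa^*(\psi)\ge2/(1-\gamma)$. Moreover,*
$$\min_\Psi\kappa^*=2+\pi\gamma+O(\gamma^2)\quad(\gamma\to0),\qquad \min_\Psi\kappa^*\sim\frac{2}{1-\gamma}\log\frac1{1-\gamma}\quad(\gamma\to1).$$

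*Proof.* We have $\kappa_0=K/(\omega q)=\gamma K/((1-\gamma)z)$, with $K\ge2$ and $z\le\gamma$. As $\gamma\to0$, $K/q=2+O(\gamma^2)$ and $\nu=\pi\gamma/2+O(\gamma^2)$. As $\gamma\to1$, $z\to1$ and $K\sim u^2\sim-2\log(1-\gamma)$. ∎

Some rounded values of (3.2) are:

| $\gamma$ | 0.1 | 0.2 | 1/3 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $\kappa_0(\gamma)$ | 2.36 | 2.83 | 3.73 | 5.71 | 15.3 | 52.1 |

In the location model, the Huber estimator with 95% efficiency has $\kappa^*\approx3.55$. With three observations per parameter, no member of $\Psi$ is that stable.

## 4. Optimal V-robustness

An estimator is *optimally V-robust* if it minimizes $V(\psi,\Phi)$ over $\Psi$ subject to some upper bound on $\kappa^*(\psi)$. By Theorem 1, bounds between 2 and $\kappa_0(\gamma)$ can no longer be met. We now show that Huber's family also loses its optimality.

**Theorem 2.** *Fix $\gamma\in(0,1)$. For all but finitely many $b>0$ there is a continuous $\psi\in\Psi$ with*
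$$V(\psi,\Phi)<V(\psi_b,\Phi)\qquad\text{and}\qquad\kappa^*(\psi)<\kappa^*(\psi_b).$$

*Proof.* **1.** For $\psi_b$ we have $g_r(w)=r\psi_b(w/(1+r))$. So $f=a\psi_k$ with $k>u$ and $a=\gamma/B(k)<1$. By (2.2), $k$ determines $b=\sigma k(1-a)$. It is therefore enough to exclude finitely many $k$.

**2.** Choose a smooth odd $h$ with compact support in $(-k,k)$, such that $EUh=0$ and $EU^3h=1$. For small $|\delta|$, the mapping $f+\delta h$ satisfies (2.1), has the same supremum as $f$, and has second moment $A_f+\delta^2Eh^2$. Integration by parts gives, for any mapping satisfying (2.1),
$$P_f=A_f-\tfrac13EUf^3,\qquad Q_f=\gamma-\tfrac12E(U^2-1)f^2,\qquad R_f=E(3U-U^3)f .$$
Along $f+\delta h$, their derivatives at $\delta=0$ are $-a^2$, $-a$ and $-1$. Also $Q_f-aR_f=\gamma(1-a)$ for $f=a\psi_k$. Using $\nu_f=P_f/Q_f$, $N_f=Q_f-\nu_fR_f$ and Lemma 1, we obtain
$$\frac{\partial\log\kappa^*}{\partial\delta}\Big|_{\delta=0}=\frac{\gamma(a-\nu_f)}{Q_fM_fN_f}\,D(k),\qquad D(k)=(1-a)M_f-2aN_f .$$
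Here $a>\nu_f$, because $f(x)\le ax$ for $x\ge0$, with strict inequality for $x>k$.

**3.** The function $D$ is a rational expression in $k$, $\phi(k)$ and $\Phi(k)$, and is analytic on a neighbourhood of $[u,\infty)$. We have $D(u)=-2N<0$. As $k\to\infty$, $a\to\gamma$, $M_f\to\infty$ and $N_f\le1$, so $D(k)\to\infty$. Hence $D$ has finitely many zeros.

**4.** Let $D(k)\ne0$, and give $\delta$ the sign of $-D(k)$. Since $f$ is not linear, $A_f>\gamma^2$. So for large $l$ the mapping $\tilde f=\gamma\psi_l/B(l)$ has $A_{\tilde f}<A_f$. Put
$$f_\delta=(1-|\delta|^{3/2})(f+\delta h)+|\delta|^{3/2}\tilde f .$$
For small $|\delta|$ this satisfies (2.1). By convexity $A_{f_\delta}<A_f$, so the variance is smaller by (2.2). The admixture of $\tilde f$ changes $\kappa^*$ by only $O(|\delta|^{3/2})$, so the sensitivity is smaller by part 2. Finally $f_\delta'$ is bounded away from 1, so the corresponding $\psi$ is continuous. ∎

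**Remark.** Theorem 2 does not identify the optimal score for a bound above $\kappa_0(\gamma)$, and it leaves the exceptional values of $b$ undecided. Redescending scores, an estimated scale and contamination of the design are not covered by either theorem.
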